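# SINGLE-TRACK PROPERTY OF INVERSE QUASIMONOTONE MAPS AND VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [3], Aussel, García and Hadjisavvas proved that a quasimonotone map with the Aubin property around $(y,y^*)$, $y^*\ne0$, takes its values near $y$ in half-lines. We ask what follows when the Aubin property is assumed for the inverse map. We show that, in any Banach space, the fibres of a metrically regular quasimonotone map are locally relatively compact, homeomorphic to subsets of the real line, and of finite two-dimensional Hausdorff measure. No continuity, closedness or maximality is assumed. The exponent $2$ is attained in $\mathbb R^3$ by the normal operator of a quasiconvex function; in the plane the sharp exponent is $3/2$. In reflexive spaces, the topological conclusions also hold for metrically regular sums of a quasimonotone map and a locally bounded monotone map. We apply this to solution maps with the Aubin property of amply parametrized variational systems with monotone base.

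**Key words.** Aubin property, Metric regularity, Quasimonotone map, Normal operator, Hausdorff dimension, Parametric variational systems.

**AMS subject classifications.** 49J53, 47H05, 49K40, 28A78

## 1. Introduction

Let $Y$ be a Banach space and $T:Y\to2^{Y^*}$. By theorems of Kenderov [10] and of Dontchev and Hager [6], lower semicontinuity or the Aubin property forces a monotone map to be single-valued. Since monotonicity passes to the inverse, a second statement comes for free: a metrically regular monotone map has a locally single-valued inverse.

The first statement was extended to quasimonotone maps in [3], with half-lines in place of points; see [2] for generic versions. The second cannot be obtained from it, because the inverse of a quasimonotone map need not be quasimonotone. It is also false as it stands. The map $y\mapsto\mathbb R_+\{y\}$ on a Euclidean space is quasimonotone and metrically regular around $(y,y)$ for $y\neq0$, and its fibres there are rays. What can the fibres of a metrically regular quasimonotone map look like? To our knowledge this has not been asked.

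We show in Section 3 that, locally, they embed in the real line. We call this the *single-track property*. The fibres carry a natural total order, which satisfies a three-point inequality (Prop. 3.6) and bounds their Hausdorff dimension by $2$, even in infinite dimensions. In reflexive spaces the single-track property survives the addition of a locally bounded monotone map, although the bound $2$ does not. In Section 4 we show that the graph of any $\frac12$-Hölder curve in a Hilbert space is a fibre of a metrically regular normal operator. Thus a fibre can project onto a square, and the bounds are sharp.

Section 5 deals with the solution map
$$R(x)=\{y\in Y:0\in f(x,y)+T(y)\}.$$
The consequences of the metric regularity of $R$ were studied in [12] for monotone $T$ and in [3] for quasimonotone $T$. We describe those of its Aubin property, when $T$ is quasimonotone, $f(x,\cdot)$ is monotone and the parametrization is ample.

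Other work on the inverses of metrically regular maps seeks conditions for single-valuedness, such as local monotonicity [8] or conditions on definable prox-regular subdifferentials [14]. Here single-valuedness fails and we determine what replaces it. The closest geometric analogue we know is Kozhevnikov's study [11] of level curves in the Heisenberg group, whose Euclidean dimension can be any number in $[1,2]$.

## 2. Definitions and preliminary facts

Throughout, $Y$ is a real Banach space, $B(y,\rho)$ is an open ball and $\overline B$ is the closed unit ball. For $E\subset Y$, let $P(E,\varepsilon)$ be the supremum of the cardinalities of finite subsets of $E$ whose mutual distances exceed $\varepsilon$. If $P(E,\varepsilon)=O(\varepsilon^{-d})$ as $\varepsilon\to0$, then $E$ is relatively compact and its Hausdorff measure $\mathcal H^d(E)$ is finite.

Set-valued maps may have empty values. A map $T:Y\to2^{Y^*}$ is *quasimonotone* on $U$ if
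$$\min\{\langle b,y'-y\rangle,\langle b',y-y'\rangle\}\le0\qquad\text{for all }y,y'\in U,\ b\in T(y),\ b'\in T(y').$$
A map $S$ has the *Aubin property* around $(\bar p,\bar y)\in\operatorname{Gr}S$ if there are neighbourhoods $V$ of $\bar p$ and $U$ of $\bar y$, and $\ell>0$, such that
$$S(q)\cap U\subset S(q')+\ell\|q-q'\|\overline B,\qquad\forall q,q'\in V.$$
A map $F$ is *metrically regular* around $(\bar y,\bar p)$ exactly when $F^{-1}$ has the Aubin property around $(\bar p,\bar y)$.

Let $g$ be quasiconvex. We write $S_{g(y)}=\{g\le g(y)\}$, and $N(C,y)$ for the normal cone to $C$ at $y$. The *adjusted sublevel set* $S^a_g(y)$ consists of the points of $S_{g(y)}$ that are no farther than $y$ from $\{g<g(y)\}$; it is $S_{g(y)}$ if $y$ is a minimizer. The *normal operator* $N_g^a(y)=N(S^a_g(y),y)$ is quasimonotone [4], and so is its submap $y\mapsto N(S_{g(y)},y)$.

We use one result from topology.

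**Theorem 2.1.** *Let $\prec$ be an irreflexive relation on a compact metric space $K$. Suppose that exactly one of $x\prec y$, $y\prec x$ holds whenever $x\ne y$, and that $\{(x,y):x\prec y\}$ is open. Then $K$ is homeomorphic to a subset of $\mathbb R$.*

Transitivity is not required. Choosing the $\prec$-smaller point of each pair gives a continuous weak selection on $K$. By the theorem of van Mill and Wattel [17], the topology of $K$ is therefore that of some linear order. As $K$ is second countable, this order is represented by a continuous real function [5], which is an embedding by compactness.

## 3. Single-track property of inverse maps

**Definition 3.1.** *A map $S$ with values in $2^Y$ is* locally single-track *at $(\bar p,\bar y)\in\operatorname{Gr}S$ if there is a neighbourhood $W$ of $\bar y$ such that, for all $p$ near $\bar p$, the set $\operatorname{cl}(S(p)\cap W)$ is homeomorphic to a compact subset of $\mathbb R$.*

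In particular, each connected component of such a set is a point or an arc.

**Theorem 3.2.** *Let $M,T:Y\to2^{Y^*}$ be such that, on an open ball centred at $\bar y$, $T$ is quasimonotone and $M$ is monotone with bounded range. Suppose that $F=M+T$ is metrically regular around $(\bar y,\bar p)$.*

*i) If $Y$ is reflexive, then $F^{-1}$ is locally single-track at $(\bar p,\bar y)$.*

*ii) Suppose that $M\subset\partial\varphi$ for a continuous convex function $\varphi$ on the ball, as is the case for $M\equiv\{0\}$. Then, for any $Y$, the map $F^{-1}$ is locally single-track at $(\bar p,\bar y)$, and $W$ can be chosen so that*
$$P(F^{-1}(p)\cap W,\varepsilon)=O(\varepsilon^{-2})\qquad\text{for each }p\text{ near }\bar p.$$

*iii) If $M\equiv\{0\}$ and $\dim Y=2$, the last bound improves to $O(\varepsilon^{-3/2})$.*

The proof treats one fibre at a time. Fix $p\in Y^*$ and $\rho,\ell>0$, set $U=B(\bar y,3\rho)$ and $V=B(p,3\rho/\ell)$, and assume:

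- **(H1)** On $U$, $T$ is quasimonotone and $M$ is monotone with bounded range.
- **(H2)** $F^{-1}(q)\cap U\subset F^{-1}(q')+\ell\|q-q'\|\overline B$ for all $q,q'\in V$.

We study
$$E_0=F^{-1}(p)\cap B(\bar y,\rho),\qquad E=\operatorname{cl}(E_0).$$
Multiplying $M$, $T$, $\varphi$ and $p$ by $\ell$, we take $\ell=1$ in the three lemmas and in all the proofs of this section.

A *state* is a triple $a=(y_a,q_a,b_a)$ with $y_a\in U$, $q_a\in V$, $b_a\in T(y_a)$ and $q_a-b_a\in M(y_a)$. By (H1) there is $\beta>0$ such that $\|b_a\|\le\beta$ for all states. Put
$$G(a,c)=\langle q_a-q_c,y_c-y_a\rangle,\qquad A(a,c)=\langle b_a,y_c-y_a\rangle .$$
The function $G$ is symmetric, and (H1) gives
$$A(a,c)+A(c,a)\ge G(a,c),\qquad\min\{A(a,c),A(c,a)\}\le0.$$
Call $(a,c)$ *reversed* if $G(a,c)>0$. For such a pair exactly one of $A(a,c)$, $A(c,a)$ is positive. We write $a\to c$ if it is the first, and call this the *orientation* of the pair. Thus
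$$a\to c\quad\Longrightarrow\quad A(a,c)\ge G(a,c)>0\ge A(c,a).\tag{3.1}$$

**Lemma 3.3.** *If $\beta\|y_c-y_{c'}\|<\min\{G(a,c),G(a,c')\}$, then $(a,c)$ and $(a,c')$ have the same orientation.*

*Proof.* If $a\to c$, then $A(a,c')\ge G(a,c)-\beta\|y_c-y_{c'}\|>0$, so $a\to c'$. The converse is symmetric. □

Since $G$ is symmetric, the lemma allows either member of a pair to be moved.

The Aubin property does not provide continuous selections, so we work with finite chains. Let $c$ be a state and let $h\in Y^*$ satisfy $y_c+\|h\|\overline B\subset U$ and $q_c+\|h\|\overline B\subset V$. Given a subdivision $0=s_0<\dots<s_n=1$, repeated use of (H2) yields states $c(s_k)$ with $c(0)=c$ and
$$q_{c(s_k)}=q_c+s_kh,\qquad\|y_{c(s_k)}-y_{c(s_{k-1})}\|\le(s_k-s_{k-1})\|h\|.$$
We call this a *lift of $c$ in the direction $h$*.

Set $\varepsilon(r)=\min\{r/100,\ r^2/(100\beta)\}$. For distinct $x,y\in E$, say that $(a,c)$ is *near* $(x,y)$ if
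$$\max\{\|y_a-x\|,\|y_c-y\|,\|q_a-p\|,\|q_c-p\|\}<\varepsilon(\|x-y\|).\tag{3.2}$$

**Lemma 3.4.** *Let $x\ne y$ in $E$. There are reversed pairs for which the left side of (3.2) is arbitrarily small. All reversed pairs near $(x,y)$ have the same orientation.*

*Proof.* Let $r=\|x-y\|\le2\rho$ and $\varepsilon=\varepsilon(r)$. Choose $h$ with $\|h\|=r/8$ and $\langle h,x-y\rangle=r^2/8$.

Take $x',y'\in E_0$ close to $x,y$, so that $\langle h,x'-y'\rangle>\|h\|^2$. For small $s>0$, take states $a=(x',p,b)$ and $c$ with $q_c=p+sh$ and $\|y_c-y'\|\le s\|h\|$. Then $G(a,c)\ge s(\langle h,x'-y'\rangle-s\|h\|^2)>0$. This proves the first claim.

Now let $(a,c)$ and $(a',c')$ be reversed and near $(x,y)$. Choose $n$ with
$$\beta\|h\|/n<\min\{G(a,c),\,G(a',c'),\,r^2/32\}.$$
On the subdivision of mesh $1/n$, take a lift $c(t)$ of $c$ in the direction $h$, and a lift $a'(s)$ of $a'$ in the direction $-h$. They exist because $\varepsilon+\|h\|\le\rho/2$. We have
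$$\begin{aligned}G(a,c(t))&=G(a,c)+\langle q_a-q_c,y_{c(t)}-y_c\rangle+t\langle h,y_a-y_{c(t)}\rangle\\&\ge G(a,c)+t\|h\|(r-4\varepsilon-\|h\|)\ \ge\ G(a,c).\end{aligned}\tag{3.3}$$
In the same way, $G(a'(s),c')\ge G(a',c')$.

Let $\tilde a$ be $a'(s)$, or $a$ with $s=0$. Let $\tilde c$ be $c(t)$, or $c'$ with $t=0$. Then $y_{\tilde c}-y_{\tilde a}$ is within $r/2$ of $y-x$, and $q_{\tilde a}-q_{\tilde c}$ is within $2\varepsilon$ of $-(s+t)h$. Hence
$$G(\tilde a,\tilde c)\ge(s+t)\frac{r^2}{16}-3\varepsilon r>\frac{r^2}{32}\qquad\text{if }\max\{s,t\}=1.\tag{3.4}$$
Pass successively through the pairs
$$(a,c),\quad(a,c(1)),\quad(a',c(1)),\quad(a'(1),c(1)),\quad(a'(1),c),\quad(a'(1),c'),\quad(a',c').$$
The first, third, fourth and sixth passages are made step by step along one of the lifts. The second and fifth are single steps of length less than $2\varepsilon$, and $2\beta\varepsilon<r^2/32$. By (3.3), its analogue for $a'$, and (3.4), Lemma 3.3 applies at every step. So the orientation never changes. □

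For distinct $x,y\in E$, we write $x\prec y$ if $a\to c$ for the reversed pairs $(a,c)$ near $(x,y)$. Exactly one of $x\prec y$, $y\prec x$ holds. If $(x',y')$ is close to $(x,y)$, then by Lemma 3.4 some reversed pair is near both. Therefore
$$\{(x,y):x\prec y\}\ \text{ is open in }E\times E.\tag{3.5}$$

The next lemma pushes one point off the fibre while preserving its position relative to other points.

**Lemma 3.5.** *Let $z\in E_0$, $\emptyset\ne D\subset E_0$, $h\in Y^*$ and $\delta>0$ satisfy*
$$\langle h,x-z\rangle\ge\|h\|^2+\delta,\qquad\forall x\in D.$$
*Then there is a state $c$ with $q_c=p+h$ and $\|y_c-z\|\le\|h\|$ such that, for every state $a=(x,p,b)$ with $x\in D$,*
$$G(a,c)\ge\delta\qquad\text{and}\qquad(a\to c\iff x\prec z).$$

*Proof.* The hypothesis gives $0<\|h\|<\|x-z\|<2\rho$ for $x\in D$. So a state $(z,p,b')$ can be lifted in the direction $h$, and along any such lift
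$$G(a,c(s))=s\langle h,x-y_{c(s)}\rangle\ge s\delta .$$
Choose $s_1\in\,]0,1[$ with $s_1\|h\|<\varepsilon(\|h\|)$. Then $(a,c(s_1))$ is reversed and near $(x,z)$, so $a\to c(s_1)$ if and only if $x\prec z$. Subdivide $[s_1,1]$ with mesh less than $s_1\delta/(\beta\|h\|)$. By Lemma 3.3, $c=c(1)$ has the required properties. □

**Proposition 3.6.** *Assume (H1), (H2), and $M\subset\partial\varphi$ on $U$ with $\varphi:U\to\mathbb R$ convex and continuous. Put $\tau(y)=\langle p,y\rangle-\varphi(y)$. Then $\prec$ is a strict total order on $E$, the function $\tau$ is nondecreasing for this order, and*
$$x\prec z\prec y\quad\Longrightarrow\quad\operatorname{dist}(z,[x,y])^2\le4\ell\,\big(\tau(y)-\tau(x)\big).\tag{3.6}$$

*Proof.* Let $a=(x,p,b)$ and let $c$ be a state with $q_c=p+h$. If $a\to c$, then $A(c,a)\le0$, so
$$\langle p+h,x-y_c\rangle\le\langle q_c-b_c,x-y_c\rangle\le\varphi(x)-\varphi(y_c).$$
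If $c\to a$, then $A(a,c)\le 0$, which gives $\langle p,y_c-x\rangle\le\varphi(y_c)-\varphi(x)$. That is,
$$a\to c\ \Rightarrow\ \tau(y_c)\ge\tau(x)+G(a,c),\qquad\quad c\to a\ \Rightarrow\ \tau(y_c)\le\tau(x).\tag{3.7}$$

By (3.5) and continuity, it suffices to prove the monotonicity of $\tau$ and (3.6) on $E_0$. If $x\prec z$, apply Lemma 3.5 with $D=\{x\}$ and arbitrarily small $h$. Then (3.7) gives $\tau(x)\le\tau(z)$ in the limit.

Now let $x\prec z\prec y$ and $d=\operatorname{dist}(z,[x,y])$. We may assume $d>0$. By separation there is $h$ with $\|h\|=d/2$ and $\langle h,w-z\rangle\ge d^2/2$ for $w\in[x,y]$. Lemma 3.5 with $D=\{x,y\}$ and $\delta=d^2/4$, together with (3.7), gives
$$\tau(x)+d^2/4\le\tau(y_c)\le\tau(y).$$
This is (3.6).

Finally, suppose $x\prec z\prec y\prec x$ in $E$. Then $\tau$ takes the same value at the three points. By (3.6), each lies on the segment joining the other two, which is impossible for distinct points. So $\prec$ is transitive. □

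The subgradient inequality shows that $\tau$ is $\beta$-Lipschitz on $E_0$, and hence bounded on $E$.

**Proposition 3.7.** *Under the assumptions of Proposition 3.6, let $\Delta=\operatorname{diam}E$ and $\Theta>\sup_E\tau-\inf_E\tau$. Then*
$$P(E,\varepsilon)\le\frac{6\Delta}{\varepsilon}+\frac{1100\,\ell\,\Theta}{\varepsilon^2},\qquad0<\varepsilon\le\sqrt{\ell\Theta}.$$
*If $M\equiv\{0\}$ and $\dim Y=2$, then $P(E,\varepsilon)=O(\varepsilon^{-3/2})$.*

*Proof.* Let $Q\subset E$ be finite. Take a half-open interval of length $\Theta$ containing $\tau(E)$, and divide it dyadically. For an interval $I$ of generation $k$, let $Q_I=Q\cap\tau^{-1}(I)$. Let $\lambda(I)$ be the length of the chord joining the first and last points of $Q_I$, with $\lambda(I)=0$ if $Q_I=\emptyset$. By (3.6), $Q_I$ lies within $w_k=2(2^{-k}\Theta)^{1/2}$ of this chord.

Let $I',I''$ be the lower and upper halves of $I$. We claim that
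$$\lambda(I')+\lambda(I'')\le\lambda(I)+3w_k.$$
This is clear if $Q_{I'}$ or $Q_{I''}$ is empty. Otherwise let $x\preceq x'\prec y'\preceq y$ be their first and last points. By (3.6), $x'$ is within $w_k$ of $[x,y]$ and $y'$ is within $w_k$ of $[x',y]$. Hence
$$\|x-x'\|+\|x'-y\|\le\|x-y\|+2w_k,\qquad\|y'-y\|\le\|x'-y\|+w_k,$$
and the claim follows. The sum $L_k$ of the $\lambda(I)$ over generation $k$ therefore satisfies
$$L_k\le\Delta+\sum_{j<k}3\cdot2^jw_j\le\Delta+15\sqrt\Theta\,2^{k/2}.\tag{3.8}$$

Each $Q_I$ is covered by at most $1+\lambda(I)/w_k$ closed balls of radius $2w_k$. So $Q$ is covered by at most
$$2^k+L_k/w_k\le\Delta/w_k+34\,\Theta/w_k^2$$
such balls. Take the least $k$ with $4w_k\le\varepsilon$. Then $k\ge1$ and $w_k>\varepsilon/(4\sqrt2)$. If the mutual distances in $Q$ exceed $\varepsilon$, each ball contains at most one point of $Q$. This gives the first bound.

Now let $M\equiv\{0\}$, $\varphi=0$ and $\dim Y=2$. If $p=0$, then $Q$ lies in a segment by (3.6), and the second bound is clear. If $p\ne0$, then $Q_I$ lies in a strip of width $O(2^{-k})$ and has diameter at most $\lambda(I)+2w_k$. It is thus covered by $O(1+2^k(\lambda(I)+w_k))$ balls of radius $2^{-k}$. By (3.8) the total is $O(2^{3k/2})$, with constants independent of $Q$. □

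For a general monotone $M$ there is no height function $\tau$. Compactness comes instead from an interchange of limits, in the spirit of Grothendieck's criterion for weak compactness.

**Proposition 3.8.** *Assume (H1) and (H2). If $Y$ is reflexive, then $E$ is compact.*

*Proof.* Otherwise there are $\eta>0$ and states $a_k=(x_k,p,b_k)$ with $x_k\in E_0$ and $\|x_j-x_k\|\ge8\eta$ for $j\neq k$. Passing to a subsequence, assume that $x_k\rightharpoonup x$, $b_k\rightharpoonup b$, $\langle b_k,x_k\rangle\to\gamma$ and $\|x_k-x\|\ge4\eta$. By Ramsey's theorem we may also assume that $x_j\prec x_k$ holds either for all $j<k$ or for all $j>k$.

Choose $h_k$ with $\|h_k\|=\eta$ and $\langle h_k,x-x_k\rangle\ge4\eta^2$, and assume $h_k\rightharpoonup h$. After discarding finitely many terms, $|\langle h,x_j-x\rangle|\le\eta^2$ for all $j$. An inductive extraction then gives, for $j<k$,
$$|\langle h_j,x_k-x\rangle|\le2\eta^2,\qquad|\langle h_k-h,x_j-x\rangle|\le\eta^2.$$
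Consequently $\langle h_k,x_j-x_k\rangle\ge2\eta^2=\|h_k\|^2+\eta^2$ for all $j\ne k$.

Apply Lemma 3.5 to $z=x_k$ and $D=\{x_j:j\ne k\}$. By (3.1), we obtain points $z_k\in U$ such that
$$\langle b_j,z_k-x_j\rangle\ge\eta^2\ \text{ if }x_j\prec x_k,\qquad\langle b_j,z_k-x_j\rangle\le0\ \text{ if }x_k\prec x_j.$$
Pass to a last subsequence along which $z_k\rightharpoonup z$. Both iterated limits of $\langle b_j,z_k-x_j\rangle$ equal $\langle b,z\rangle-\gamma$. But one of them is at least $\eta^2$ and the other is at most $0$, a contradiction. □

*Proof of Theorem 3.2.* For suitable $\ell$ and small $\rho$, (H1) and (H2) hold for every $p\in B(\bar p,\rho/\ell)$. Take $W=B(\bar y,\rho)$. The set $E$ is compact by Proposition 3.8 in case i), and by Proposition 3.7 in cases ii) and iii). By (3.5) and Theorem 2.1, it embeds in $\mathbb R$. The estimates are those of Proposition 3.7. □

**Remark 3.9.** a) If $F$ is monotone, there are no reversed pairs, so Lemma 3.4 leaves at most one point in $E$. This is the Dontchev–Hager theorem for $F^{-1}$.

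b) *Monotonicity of $M$ cannot be dropped.* If $M$ is the square of the backward shift on $\ell^2$ and $T\equiv\{0\}$, then $F$ is metrically regular and its fibres are planes.

c) *Reflexivity cannot be dropped in i).* The following example is modelled on Gossez's skew operator [9]. In $Y=\ell^1([0,1])$, let $y_s=se_s$ and $b_s(t)=1+\operatorname{sign}(t-s)$ for $s,t\in[0,1]$. Put $T(y_s)=B(b_s,1/2)$ and $M(y_s)=\{-b_s\}$, with empty values elsewhere. For $s<t$,
$$\langle b_t,y_t-y_s\rangle=t\ge\tfrac12\|y_t-y_s\|,\qquad\langle b_s-b_t,y_t-y_s\rangle=t-s.$$
So $T$ is quasimonotone and $M$ is monotone and bounded. For $\|q\|<1/2$, the fibre $F^{-1}(q)$ is the fixed set $\{y_s:s\in[0,1]\}$. Thus $F$ is metrically regular around $(0,0)$, although this set is nonseparable in every neighbourhood of $0$.

d) *In i) the Hausdorff dimension can be arbitrarily large.* We use a screw line of the kind studied in [18]. Let $0<\alpha<1$, and let $Y=L^2([1,\infty[,\xi^{-1-\alpha}d\xi;\mathbb C)$, viewed as a real Hilbert space. Put $u(t)(\xi)=e^{it\xi}$ and $My=(1-i\Lambda)y$ with $\Lambda>0$. For $\delta=t-s>0$,
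$$\|u(t)-u(s)\|^2=2C(\delta),\qquad\langle Mu(t),u(s)-u(t)\rangle=\Lambda S(\delta)-C(\delta),$$
where
$$C(\delta)=\int_1^\infty\frac{1-\cos\delta\xi}{\xi^{1+\alpha}}\,d\xi,\qquad S(\delta)=\int_1^\infty\frac{\sin\delta\xi}{\xi^{1+\alpha}}\,d\xi .$$
Both $\delta^{-\alpha}C(\delta)$ and $\delta^{-\alpha}S(\delta)$ have positive limits at $0$. Fix $\Lambda$ and $\delta_0$ such that $\Lambda S\ge C$ on $]0,\delta_0]$.

Let $K_t$ be the closed convex hull of $u([0,t])$ for $t\le\delta_0$, and let $T(y)$ be the union of the cones $N(K_t,y)$ over those $t$ with $y\in K_t$. The sets $K_t$ are nested, so $T$ is quasimonotone. Since $\langle My,y\rangle=\|y\|^2$, each inclusion $q\in My+N(K_t,y)$ has a unique solution, which is $1$-Lipschitz in $q$. For $q=0$ this solution is $u(t)$. Hence $F$ is metrically regular and $F^{-1}(0)=u([0,\delta_0])$. Every subarc of this fibre has dimension $2/\alpha$.

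## 4. The inverse of the normal operator

When $M\equiv\{0\}$, inequality (3.6) lets a fibre move sideways by the square root of its gain in height. We now show that normal operators of functions with smooth sublevel sets already use this freedom. Let $Z$ be a Hilbert space, $Y=Z\times\mathbb R$ and $e=(0,1)$.

**Proposition 4.1.** *Let $\gamma:\mathbb R\to Z$ satisfy $\|\gamma(t)-\gamma(s)\|\le\kappa|t-s|^{1/2}$ for all $s,t$. There is a continuous semistrictly quasiconvex function $g:Y\to\mathbb R$ such that*

*i) $N^a_g(y)=N(S_{g(y)},y)$ is a half-line for every $y$;*

*ii) $(N^a_g)^{-1}(e)=\{(\gamma(t),t):t\in\mathbb R\}$;*

*iii) $N_g^a$ is metrically regular around $(y,e)$ for every $y$ in this fibre.*

*Proof.* Rescaling $Z$, we may take $\kappa$ as small as we wish. Let $\chi\ge0$ be smooth, supported in $[-1,1]$ and of integral $1$. For $u>0$ put
$$\Gamma(t,u)=\int\gamma(t+us)\chi(s)\,ds=\int\gamma(v)\,u^{-1}\chi\Big(\frac{v-t}{u}\Big)dv .$$
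The derivatives of the last kernel in $t$ and $u$ have integral zero, so $\gamma(t)$ can be subtracted from $\gamma(v)$ after differentiating. With $C$ depending only on $\chi$, this gives
$$\|\Gamma-\gamma(t)\|\le C\kappa u^{1/2},\qquad\|\partial_t\Gamma\|,\|\partial_u\Gamma\|\le C\kappa u^{-1/2},\qquad\|\partial_u^2\Gamma\|\le C\kappa u^{-3/2}.$$
Define $k_t(m)=\langle m,\Gamma(t,\|m\|^2)\rangle$ for $m\in Z\setminus\{0\}$, and $k_t(0)=0$. For $m\ne0$ we have $\nabla k_t(m)=\Gamma+2\langle m,\partial_u\Gamma\rangle m$, and hence
$$\|\nabla k_t(m)-\gamma(t)\|\le3C\kappa\|m\|,\qquad\|\nabla^2k_t(m)\|\le10C\kappa,\qquad|\partial_tk_t(m)|\le C\kappa .$$
Thus $k_t$ is $C^1$ on $Z$, $\nabla k_t(0)=\gamma(t)$, and $\nabla k_t$ is $10C\kappa$-Lipschitz. Assume $10C\kappa\le1/2$, and set
$$h_t(m)=t+\tfrac12\|m\|^2+k_t(m),\qquad\psi_t(\xi)=\min_{m\in Z}\{h_t(m)-\langle m,\xi\rangle\}.$$
The map $\nabla h_t$ is $\frac12$-strongly monotone and $\frac32$-Lipschitz, and so is a bijection of $Z$. The function $\psi_t$ is concave and differentiable, with $\nabla\psi_t(\nabla h_t(m))=-m$. Moreover,
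$$\tfrac12(t-s)\le\psi_t-\psi_s\le\tfrac32(t-s)\qquad\text{for }s<t.$$

We may therefore define $g(\xi,z)$ as the unique $t$ with $z=\psi_t(\xi)$. The set $\{g\le t\}=\{z\le\psi_t(\xi)\}$ is closed and convex. The set $\{g<t\}$ is its interior and is dense in it. So $g$ is continuous and semistrictly quasiconvex, and $S^a_g(y)=S_{g(y)}$ for all $y$.

Every point of $Y$ can be written uniquely as
$$\sigma_t(m)=\big(\nabla h_t(m),\psi_t(\nabla h_t(m))\big),$$
and $N_g^a(\sigma_t(m))=\mathbb R_+\{(m,1)\}$. This proves i), and shows that
$$(N^a_g)^{-1}(v,\lambda)=\{\sigma_t(v/\lambda):t\in\mathbb R\}\qquad\text{for }\lambda>0.$$
Since $\sigma_t(0)=(\gamma(t),t)$, ii) follows.

For $\|m\|,\|m'\|\le1$, concavity of $\psi_t$ shows that the second coordinates of $\sigma_t(m)$ and $\sigma_t(m')$ differ by at most $\|\nabla h_t(m)-\nabla h_t(m')\|$. So $\sigma_t$ is $3$-Lipschitz on the unit ball, for every $t$. This gives iii). □

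**Corollary 4.2.** *The exponents in Theorem 3.2 ii) and iii) are optimal, already for $M\equiv\{0\}$ and $T=N_g^a$. In a Hilbert space of dimension at least $3$, a fibre can have positive $\mathcal H^2$-measure in every neighbourhood of a point of metric regularity. In $\mathbb R^2$ it can have Hausdorff dimension $3/2$ in every such neighbourhood.*

*Proof.* If $\dim Z\ge2$, let $\gamma$ be Hilbert's square-filling curve, extended by constants outside $[0,1]$. It is $\frac12$-Hölder [15], and its graph over $[0,1]$ projects onto a square. If $Z=\mathbb R$, let $\gamma(t)=\sum_{k\ge0}2^{-k}\cos(2\pi4^kt)$. This function is $\frac12$-Hölder, and its graph over $[0,1]$ has dimension $3/2$ [16]. In both cases, compactness gives a point of the graph all of whose neighbourhoods have the stated property. □

## 5. Links with the Aubin property of solution maps

Let $X$ be a Banach space, $f:X\times Y\to Y^*$ and $T:Y\to2^{Y^*}$. We consider
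$$R(x)=\{y\in Y:0\in f(x,y)+T(y)\}.\tag{5.1}$$

### 5.1. General variational systems

**Theorem 5.1.** *Let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{Gr}R$, with $\nabla_xf(\bar x,\bar y)$ surjective. Suppose that*

*i) $T$ is quasimonotone;*

*ii) for all $x$ near $\bar x$, $f(x,\cdot)$ is monotone on a fixed open ball centred at $\bar y$;*

*iii) $R$ has the Aubin property around $(\bar x,\bar y)$.*

*If $Y$ is reflexive, then $R$ is locally single-track at $(\bar x,\bar y)$. If each $f(x,\cdot)$ in ii) is the gradient of a continuous convex function on that ball, then the same holds for any $Y$. In this case there is also a neighbourhood $W$ of $\bar y$ such that $\mathcal H^2(R(x)\cap W)<\infty$ for all $x$ near $\bar x$.*

The proof rests on the usual passage from an ample parametrization to canonical perturbations [1, 7]. We give the argument because the graph of $T$ need not be closed. Let $\overline T$ be the map whose graph is the norm closure of $\operatorname{Gr}T$, and let $F_x=f(x,\cdot)+\overline T$.

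**Lemma 5.2.** *Under the assumptions of Theorem 5.1, there is $\ell>0$ such that, for all sufficiently small $\rho$ and all $x$ near $\bar x$, the map $F_x$ satisfies (H2) with $p=0$.*

*Proof.* By the Lyusternik–Graves theorem [7], there is $c>0$ with the following property. For $(x_1,y,v)$ near $(\bar x,\bar y,f(\bar x,\bar y))$, some $x_2$ satisfies
$$f(x_2,y)=v,\qquad\|x_2-x_1\|\le c\|v-f(x_1,y)\|.$$
Let $l>0$ be an Aubin constant of $R$. We work in a neighbourhood of $(\bar x,\bar y)$ on which $f-\nabla f(\bar x,\bar y)$ is Lipschitz with constant $1/(4lc)$.

Let $(x,y,q,q')$ be near $(\bar x,\bar y,0,0)$, with $q\in f(x,y)+T(y)$. Choose $x_1$ and then $x_2$, both near $\bar x$, such that
$$f(x_1,y)=f(x,y)-q,\qquad f(x_2,y)=f(x,y)-q',\qquad\|x_2-x_1\|\le c\|q-q'\|.$$
Then $y\in R(x_1)$, so there is $y_1\in R(x_2)$ with $\|y_1-y\|\le lc\|q-q'\|$. The functional $q_1=f(x,y_1)-f(x_2,y_1)$ belongs to $f(x,y_1)+T(y_1)$, and
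$$\|q_1-q'\|=\big\|[f(x,y_1)-f(x,y)]-[f(x_2,y_1)-f(x_2,y)]\big\|\le\frac{\|y_1-y\|}{2lc}\le\frac12\|q-q'\|.$$

Repeat this step from $(y_1,q_1)$, keeping $x$ and $q'$ fixed. If the initial data are close enough to $(\bar x,\bar y,0,0)$, all iterates stay in the required neighbourhoods. They converge to a point $(y',q')\in\operatorname{Gr}F_x$ with $\|y'-y\|\le2lc\|q-q'\|$.

If only $q\in F_x(y)$ is known and $q\ne q'$, start instead from a sufficiently close point of the graph of $f(x,\cdot)+T$. This yields (H2) with $\ell=3lc$. □

*Proof of Theorem 5.1.* The inequality defining quasimonotonicity passes to norm limits, so $\overline T$ is quasimonotone. Also $f$ is bounded near $(\bar x,\bar y)$. Thus $F_x$ satisfies (H1) and (H2) with $p=0$ and a radius $\rho$ independent of $x$. Since $R(x)\subset F_x^{-1}(0)$, the conclusions follow from Propositions 3.7 and 3.8, (3.5) and Theorem 2.1. □

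### 5.2. Quasivariational inequalities with quasiconvex constraints

Let $g:Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasiconvex. Following [3], let $R^{\le}(x)$, respectively $R^a(x)$, be the set of $y\in\operatorname{dom}g$ such that
$$\langle f(x,y),z-y\rangle\ge0\qquad\text{for all }z\in S_{g(y)},\ \text{respectively for all }z\in S_g^a(y).$$
Both maps have the form (5.1) with $T$ quasimonotone. In [3], corners of the sublevel sets were shown to obstruct their metric regularity. Theorem 5.1 gives obstructions to their Aubin property, which can be read from a single solution set.

**Corollary 5.3.** *Let $R$ be $R^{\le}$ or $R^a$. Let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{Gr}R$, with $\nabla_xf(\bar x,\bar y)$ surjective, and assume ii) of Theorem 5.1. Then $R$ fails the Aubin property around $(\bar x,\bar y)$ in each of the following cases:*

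*i) $Y$ is reflexive and, for every neighbourhood $W$ of $\bar y$, the set $R(\bar x)\cap W$ is not relatively compact, or contains a simple closed curve or a simple triod;*

*ii) the maps $f(x,\cdot)$ are gradients of continuous convex functions as in Theorem 5.1, and $\mathcal H^2(R(\bar x)\cap W)=\infty$ for every neighbourhood $W$ of $\bar y$.*

**Remark 5.4.** The threshold in ii) is exact. Take $X=Y=\mathbb R^3$, $f(x,y)=-x$, and the function $g$ built from Hilbert's curve in Section 4. Then $R^{\le}=R^a=(N_g^a)^{-1}$ has the Aubin property around $(e,y)$ for every $y\in R^a(e)$, while $R^a(e)$ contains an arc of positive $\mathcal H^2$-measure.
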